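# The Worst-Case Rate of Multi-timescale Momentum SGD with Local Updates on IID Data

Claude

*Autonomous unpublished manuscript*

## Abstract

MT-DAO (Iacob et al., 2025) combines several momenta with infrequent averaging. Its guarantee requires a step size that shrinks with the mean momentum timescale, and does not show whether slow momenta really close the gap to synchronous training. We determine the dimension-free worst-case rate of its SGD variant for every convex mixture of momenta, every averaging period and every constant step size up to $1/(4L)$. The setting is $L$-smooth non-convex optimization with IID workers whose parameters and momenta are averaged together. The lower bound requires the run to outlast the optimizer's transient and the initial gap to exceed a noise threshold. The bounds match up to universal constants below an explicit critical period. Above it, both grow exponentially and match up to the constant in the exponent. The rate shows that the known step-size restriction is unnecessary. It also shows that slow momentum can open the gap: adding a very slow momentum to Local SGD can destroy linear speedup even when workers synchronize every second step.

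## 1 Introduction

Local SGD [2] saves communication by averaging the workers only every $K$ steps, and it can lose accuracy relative to distributed data parallelism (DDP), which averages at every step. Iacob et al. [1] attribute such losses to momenta that forget too much during a round. Their method, MT-DAO, mixes momenta with decay rates $\beta_j$ and weights $\omega_j$. For its SGD variant they prove the rate $O(1/\sqrt T)+O((1+\beta_\omega^2+\psi)/T)$ under the condition $\eta L\lesssim 1/\max(\beta_\omega,\sqrt\psi)$. Here $\beta_\omega=\sum_j\omega_j\beta_j/(1-\beta_j)$, and $\psi$ is a communication penalty that decreases as the momenta slow down.

This suggests that slow momenta cost step size and reduce the price of local updates. An upper bound cannot show that either effect is real, so we ask:

> *For a given mixture of momenta, step size and averaging period, what is the true worst-case rate, and how far is it from that of DDP?*

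We answer this for IID workers whose states share one averaging period, the arrangement used in the main experiments of [1].

> **Contributions.**
>
> 1. **An Upper Bound for Every Mixture.** We bound the error for all $\eta\le1/(4L)$, with no restriction involving $\beta_\omega$ and with constants independent of the number of momenta (Theorem 1). A version for heterogeneous data and separate periods is Theorem 3.
> 2. **A Matching Lower Bound.** For long enough runs and large enough initial gaps, every term is attained in every configuration, up to universal constants in the prefactor and in one exponent (Theorem 2).
> 3. **An Example Where Slow Momentum Opens the Gap.** Under the same conditions, a quasi-hyperbolic configuration has linear speedup at $K=1$ and none at $K=2$ (Section 5.2).
> 4. **A Rule for Matching Timescales.** For quasi-hyperbolic momentum of weight $\omega\ge\frac12$ with $1\le\eta LK\le 1/(2-2\omega)$, the choice $1-\beta=(1-\omega)/K$ minimizes the relative gap to DDP up to a constant (Section 5.3).

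## 2 Multi-timescale Momentum with Local Updates

Throughout, $c$ and $C$ are positive universal constants that may change from line to line. The symbols $\lesssim$ and $\asymp$ hide only such constants.

### 2.1 The Algorithm

Fix decay rates $\beta_j\in[0,1)$ and weights $\omega_j\ge0$ with $\sum_j\omega_j=1$. Put $a_j=1-\beta_j$. A momentum with $\beta_j=0$ is the current gradient. Each of $M$ workers starts at $x_0$ with zero momenta and runs MT-DAO-SGDM:

$$u_t^{j,m}=\beta_ju_{t-1}^{j,m}+a_jg_t^m,\qquad x_{t+1}^m=x_t^m-\eta\sum_j\omega_ju_t^{j,m}.$$

After every $K$-th step, the parameters and all momenta are replaced by their averages over workers. DDP is the case $K=1$. As in the analysis of [1], there is no clipping or outer optimizer, and the error is

$$\mathcal R=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2,\qquad x_t=\frac1M\sum_mx_t^m .$$

### 2.2 Three Numbers That Describe a Mixture

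Write $h=\eta L$. The fraction of its state that the mixture forgets in $k$ steps is

$$S(k)=1-\sum_j\omega_j\beta_j^k,\qquad S(0)=0 .$$

The first number is $S(K)$, which quantifies the timescale mismatch of [1]. The other two are the unique solutions $\kappa,\rho\in(0,1)$ of

$$\kappa=\sum_j\frac{\omega_ja_j}{a_j+h\kappa},\qquad\qquad \rho=\sum_j\frac{\omega_ja_j^2}{a_j^2+h^2\rho}.\tag{1}$$

Informally, $\kappa$ is the fraction of a noise impulse that becomes displacement before curvature can react. The number $\eta\rho$ is the effective step size against the most harmful oscillating gradient.

Let $\tau=\min\{k:S(k)\ge\frac12\}$ be the half-life of the mixture. Since $\beta_\omega=\sum_{k\ge1}(1-S(k))$, we have $\tau\le2\beta_\omega+1$. Lemma 4 shows that

$$\kappa^2\le\rho\le2\kappa,\qquad 1/\rho\le16+4h\tau.\tag{2}$$

We call $T_0=\tau+K+1/h$ the length of the transient.

## 3 Matching Guarantees for MT-DAO

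**Assumption 1 (Smoothness and initial gap).** The function $f:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient, and $f(x_0)-\inf f\le\Delta$.

**Assumption 2 (IID workers).** Given the past, the gradients $g_t^m$ are independent across workers. Each has a law that depends only on the point $x_t^m$, with mean $\nabla f(x_t^m)$ and variance at most $\sigma^2$.

Define the noise level

$$\mathcal N(b)=h\sigma^2\left(\frac{\kappa^2}{M}+\min\{1,h(K-1)\}\,S(K)^2\,e^{\,bh\kappa K}\right),$$

and put $\mathcal N^+=\mathcal N(8)$ and $\mathcal N^-=\mathcal N(1/1200)$.

**Theorem 1 (Upper bound).** *Let Assumptions 1 and 2 hold and let $h\le1/4$. For every mixture and all $M,K,T\ge1$,*

$$\mathcal R\le\frac C\rho\left(\frac{\Delta}{\eta T}+\mathcal N^+\right).$$

**Theorem 2 (Lower bound).** *Fix any mixture, $h\le1/4$, $\Delta>0$ and $\sigma\ge0$, and let $M\ge2$ or $K=1$. Suppose that*

$$T\ge CT_0\qquad\text{and}\qquad\Delta\ge C\eta T_0\,\mathcal N^+.\tag{3}$$

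*Then there is an instance satisfying Assumptions 1 and 2 on which, with probability at least $1/2$,*

$$\|\nabla f(x_t)\|^2\ge\frac c\rho\left(\frac{\Delta}{\eta T}+\mathcal N^-\right)\qquad\text{for all }T/2\le t<T.$$

*If (3) holds with $T_0/\rho$ in place of $T_0$, the conclusion holds for all $0\le t<T$.*

If $hKS(K)\le1$, Lemma 4 gives $h\kappa K\le1$, so the exponentials are constants. Under the conditions of Theorem 2, the worst case over all instances is then

$$\boxed{\ \sup\mathcal R\ \asymp\ \frac1\rho\left[\frac{\Delta}{\eta T}+\eta L\sigma^2\left(\frac{\kappa^2}{M}+\min\{1,\eta L(K-1)\}\,S(K)^2\right)\right].\ }\tag{4}$$

In general $h\kappa K\ge\sqrt{hKS(K)}-1$. Beyond this critical period, the error therefore carries a growing factor $e^{\Theta(h\kappa K)}$.

Part of the argument needs neither IID data nor a common period.

**Theorem 3 (Heterogeneous workers).** *Let $f=\frac1M\sum_mf_m$ satisfy Assumption 1, with every $f_m$ being $L$-smooth. Let the gradients be conditionally independent across workers, unbiased for $\nabla f_m$, and of variance at most $\sigma^2$. Average the parameters and each momentum on any schedules independent of the noise. If $h\le1/4$, then*

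$$\mathcal R\le\frac C\rho\left(\frac\Delta{\eta T}+\frac{h\kappa^2\sigma^2}M+L^2V\right),\qquad V=\frac1{MT}\sum_{t<T}\sum_m\mathbb E\|x_t^m-x_t\|^2 .$$

To compare with [1], average the parameters with probability $p_x$ and momentum $j$ with probability $p_j$. Assume $\frac1M\sum_m\|\nabla f_m\|^2\le G^2+B^2\|\nabla f\|^2$, and set

$$\psi=\frac{4(1-p_x)}{p_x^2}\sum_j\frac{\omega_ja_j(1-p_j)}{1-(1-p_j)\beta_j}.$$

Lemma 3 of [1] states that $V\le12\eta^2(B^2-1)\psi\mathcal R+4\eta^2\psi(\sigma^2+3G^2)$ whenever $24h^2\psi\le1$. Hence, if $h^2\psi\max\{1,(B^2-1)/\rho\}\le c$, Theorem 3 holds with $h^2\psi(\sigma^2+G^2)$ in place of $L^2V$. When $h\beta_\omega\le1/4$, (2) gives $\rho\asymp1$, and we recover the guarantee of [1] up to constants.

## 4 Design of the Hard Instances

Only $\Delta$ units of loss are available to descend. A hard instance must spend them slowly while keeping the gradient large, and it must regain loss from the noise. Ours use separate coordinates for these tasks.

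**The washboard.** The iterate slides down a gentle slope while the gradient in two other coordinates oscillates with amplitude $A$. The oscillation is too fast for the slow momenta to follow. The loss falls by only $O(\eta\rho A^2)$ per step, which explains the factor $1/\rho$ in (4).

**The noise lift.** Each noise impulse pushes a fresh coordinate out of a small well and onto a plateau, where it stays. This adapts a construction of Drori and Shamir [3] and gives the term $\kappa^2/M$.

**The drift lift.** During a round, the workers spread out along fresh directions of negative curvature. There they feel a common force that pushes a shared coordinate uphill. Averaging removes the spread and keeps the height. This gives the term containing $S(K)^2$.

The washboard spends the initial gap together with whatever a lift gains. Appendix C gives the construction.

## 5 Consequences

We use the rate to answer three questions.

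- **RQ1** Does $\beta_\omega$ limit the step size?
- **RQ2** Does a slower momentum always bring local training closer to DDP?
- **RQ3** Which timescale best matches a given period?

All two-sided statements concern worst-case rates under the conditions of Theorem 2. By (4), when $hKS(K)\le1$, local updates multiply the noise term of DDP by a factor of order $1+\mathcal G$, where

$$\mathcal G=M\min\{1,h(K-1)\}\,\big(S(K)/\kappa\big)^2 .$$

The main example is quasi-hyperbolic momentum [4]. It gives weight $\omega_0\le1/2$ to the gradient and weight $\omega=1-\omega_0$ to one momentum with $a=1-\beta$. Appendix D shows that

$$\kappa\asymp\min\{1,\omega_0+\sqrt{a/h}\},\qquad\rho\asymp\min\{1,\omega_0+a/h\},\qquad S(K)\asymp\min\{1,\omega_0+aK\}.\tag{5}$$

### 5.1 The Mean Timescale Does Not Limit the Step Size (RQ1)

For $K=1$, Theorem 1 and (2) give, for every mixture and every $h\le1/4$,

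$$\mathcal R\lesssim\frac\Delta{\eta T}+\frac{L\Delta\tau}T+\frac{\eta L\sigma^2}M .$$

The half-life enters linearly, whereas the bound of [1] contains $\beta_\omega^2$. If the gradient has weight $\omega_0>0$, then (1) gives $\rho\ge\omega_0/2$, so the error stays bounded however slow the other momenta are.

One configuration in [1] has $\beta=0.999$, $\omega=0.98$ and $K=32$. The theorem of [1] requires $h<1/3900$ for these values. Since $KS(K)<2$, formula (4) applies for all $h\le1/4$.

> **Step size.** Within $\eta L\le1/4$, the threshold that matters is $\eta LK\,S(K)\asymp1$.

### 5.2 Slow Momentum Can Destroy Linear Speedup (RQ2)

Take $h=1/4$, $2\le K\le1/\omega_0$ and $0<a\le\omega_0^2$. Then $\kappa\asymp\rho\asymp S(K)\asymp\omega_0$. Also $S(K)\le2\omega_0$, so (4) applies. Let $\eta_0=\omega_0\eta$ be the step applied to the current gradient. Deleting the momentum term leaves Local SGD with step $\eta_0$.

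| Method | Worst-case rate, up to constants |
|---|---|
| Quasi-hyperbolic, DDP | $\Delta/(\eta_0T)+\eta_0L\sigma^2/M$ |
| Local SGD, step $\eta_0$, period $K$ | $\Delta/(\eta_0T)+\eta_0L\sigma^2(1/M+\eta_0LK)$ |
| Quasi-hyperbolic, period $K$ | $\Delta/(\eta_0T)+\eta_0L\sigma^2$ |

If $\omega_0\le1/(MK)$, the first two rows agree. The third has a noise term $M$ times larger, even for $K=2$. Local steps create a small persistent bias, and the slow momentum eventually follows that bias with the full step $\eta$.

> **Slow momentum accumulates bias.** It can open a gap to DDP where Local SGD had none.

### 5.3 The Gap Is Smallest at an Intermediate Timescale (RQ3)

Fix $h$, $K$ and $\omega_0>0$ with $1\le hK\le1/(2\omega_0)$. Appendix D shows that $\mathcal G\gtrsim M\omega_0hK$ for every $\beta$, and that this order is attained at

$$1-\beta=\frac{1-\omega}K .$$

In contrast, $\mathcal G\asymp M$ both at $\beta=0$ and as $\beta\to1$. For $\omega=0.98$ and $K=32$, the rule gives $\beta\approx0.9994$, close to the value $0.999$ used in [1]. This agreement is only suggestive, since those experiments use an adaptive optimizer.

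> **Matching timescales.** In this regime, a memory of about $K/(1-\omega)$ steps minimizes the gap to the same optimizer under DDP, up to a constant.

## 6 Related Work

Mixtures of momenta appear in QHM [4], AggMo [5] and AdEMAMix [6]. The closest upper bound is that of Iacob et al. [1]. Like the analyses of local momentum SGD [7], stochastic heavy ball [8] and deterministic AggMo [9], it uses virtual iterates and needs $\eta$ to shrink as the momenta slow down. We instead start from the classical energy argument for heavy ball [10]. The main additions are to split the noise by timescale, to recover the gradient from the momenta at the frequency given by (1), and to bound the work done by worker drift over a whole round. Gitman et al. [11] study the asymptotic and stationary behavior of QHM, and Graldi et al. [12] study how multi-timescale memory changes parameter norms.

Arjevani et al. [13] show that the order $T^{-1/2}$ is optimal over all algorithms, which does not determine the rate of a given configuration. The closest lower bound is that of Drori and Shamir [3] for SGD. We take three ideas from them: a plateau for each noise impulse, spending the gained height in another coordinate, and flooring the function afterwards. That local noise produces a bias underlies the convex Local SGD bounds of Glasgow et al. [14], which Patel et al. [15] build on. Testing momentum on prescribed oscillating trajectories through interpolation follows Goujaud et al. [16]. We know of no earlier matching bounds for general mixtures, even for $K=1$.

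## 7 Conclusion

For IID workers with a common period, $\eta L\le1/4$ and runs satisfying (3), a mixture of momenta affects the worst-case rate only through $\rho$, $\kappa$ and $S(K)$. In this setting the guarantee for MT-DAO-SGDM can be improved to Theorem 1, and beyond that only in its constants. The step-size cost previously attached to slow momenta can be removed, while their effect on the gap to DDP is not monotone. The exact rate with heterogeneous data or separate periods remains open.

## References

[1] A. Iacob et al. MT-DAO: Multi-timescale distributed adaptive optimizers with local updates. arXiv:2510.05361, 2025.

[2] S. Stich. Local SGD converges fast and communicates little. ICLR, 2019.

[3] Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. ICML, 2020.

[4] J. Ma and D. Yarats. Quasi-hyperbolic momentum and Adam for deep learning. ICLR, 2019.

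[5] J. Lucas, S. Sun, R. Zemel and R. Grosse. Aggregated momentum: Stability through passive damping. ICLR, 2019.

[6] M. Pagliardini, P. Ablin and D. Grangier. The AdEMAMix optimizer: Better, faster, older. ICLR, 2025.

[7] H. Yu, R. Jin and S. Yang. On the linear speedup analysis of communication efficient momentum SGD for distributed non-convex optimization. ICML, 2019.

[8] Y. Liu, Y. Gao and W. Yin. An improved analysis of stochastic gradient descent with momentum. NeurIPS, 2020.

[9] M. Danilova. On the convergence analysis of aggregated heavy-ball method. arXiv:2203.02396, 2022.

[10] S. Zavriev and F. Kostyuk. Heavy-ball method in nonconvex optimization problems. Computational Mathematics and Modeling, 1993.

[11] I. Gitman, H. Lang, P. Zhang and L. Xiao. Understanding the role of momentum in stochastic gradient methods. NeurIPS, 2019.

[12] J. Graldi, A. Orvieto and A. Koloskova. How multi-timescale memory cools optimization: Theory and evidence from AdEMAMix. arXiv:2611.29588, 2026.

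[13] Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

[14] M. Glasgow, H. Yuan and T. Ma. Sharp bounds for federated averaging (Local SGD) and continuous perspective. AISTATS, 2022.

[15] K. K. Patel et al. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.

[16] B. Goujaud, A. Taylor and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

[17] A. Taylor, J. Hendrickx and F. Glineur. Exact worst-case performance of first-order methods for composite convex optimization. SIAM Journal on Optimization, 2017.

# Appendix

## A Limitations

The results concern the SGD variant with constant hyperparameters, and do not cover the Adam or ADOPT variants. The lower bound needs (3). Its instances depend on the hyperparameters and on $T$. For $\sigma>0$ they have high dimension, and their noise may depend on the query point. We do not claim that the drift term of Theorem 3 is tight.

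## B Proof of the Upper Bounds

The lemmas used here are proved in Section B.1.

**Notation.** In Appendices B and C, put

$$\theta=h\kappa,\qquad\phi=h\sqrt\rho,\qquad S_K=S(K),\qquad w_i=S(i+1)-S(i).$$

The weights $w_i$ are nonnegative and nonincreasing, and they sum to one. By linearity, a gradient $g$ used at step $i$ moves the iterate at time $t>i$ by $-\eta S(t-i)g$. For means over workers, this holds regardless of the averaging schedule.

Sequences vanish at negative times. Write $\mathrm{EMA}_a[Z]_t=\sum_{i\ge0}a(1-a)^iZ_{t-i}$. If $v=\mathrm{EMA}_a[Z]$, then $Z_t-v_t=\frac{1-a}a(v_t-v_{t-1})$, so

$$\langle Z_t,v_t\rangle=\|v_t\|^2+\frac{1-a}{2a}\big(\|v_t\|^2-\|v_{t-1}\|^2\big)+\frac12\langle Z_t-v_t,\,v_t-v_{t-1}\rangle.\tag{6}$$

The last term is nonnegative.

Let $\|Z\|_2^2=\mathbb E\|Z\|^2$. For sequences, let $\langle\!\langle Z,Z'\rangle\!\rangle=\frac1T\sum_{t<T}\mathbb E\langle Z_t,Z'_t\rangle$, with norm $[\![Z]\!]$. Delays and EMAs do not increase this norm. Let $\mathcal F_t$ contain the schedule and the noise before step $t$, with $\mathcal F_t=\mathcal F_0$ for $t<0$.

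Steps 1–4 use only the hypotheses of Theorem 3. Let $\xi_t$ be the mean noise, so that $\|\xi_t\|_2\le\bar\sigma:=\sigma/\sqrt M$. Put

$$q_t=\nabla f(x_t),\qquad p_t=\frac1M\sum_m\nabla f_m(x_t^m),\qquad e_t=p_t-q_t,\qquad\nu=h\kappa^2\bar\sigma^2 .$$

**Step 1 (energy).** Call momentum $j$ *fast* if $a_j\ge8\theta$, and *slow* otherwise. By (1),

$$\sum_{\rm fast}\omega_j\le2\kappa,\qquad\sum_{\rm slow}\omega_ja_j\le9\theta\kappa.\tag{7}$$

The mean of momentum $j$ is $v^j+n^j$, where $v^j=\mathrm{EMA}_{a_j}[p]$ and $n^j=\mathrm{EMA}_{a_j}[\xi]$. Note that $\|n_t^j\|_2^2\le a_j\bar\sigma^2$. Let $y^j=v^j$ for fast $j$ and $y^j=v^j+n^j$ for slow $j$. Define

$$y=\sum_j\omega_jy^j,\qquad n=\sum_{\rm fast}\omega_jn^j,\qquad u=y+n,\qquad D=\sum_j\omega_j[\![y^j]\!]^2 .$$

Then $x_{t+1}=x_t-\eta u_t$, $[\![y]\!]^2\le D$ and $h[\![u]\!]^2\le2hD+8\nu$.

Sum (6) over time for each $y^j$. For slow $j$ the input is $p+\xi$, and $\mathbb E\langle\xi_t,y_t^j\rangle\le a_j\bar\sigma^2$. With (7), this gives $\langle\!\langle p,y\rangle\!\rangle\ge D-9\nu$. Smoothness gives $\langle\!\langle q,u\rangle\!\rangle\le\Delta/(\eta T)+\frac h2[\![u]\!]^2$. Since $\langle q,u\rangle=\langle p,y\rangle-\langle e,y\rangle+\langle q,n\rangle$,

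$$(1-h)D\le\frac\Delta{\eta T}+13\nu+|\langle\!\langle q,n\rangle\!\rangle|+\langle\!\langle e,y\rangle\!\rangle.\tag{8}$$

**Step 2 (fast noise).** For $k\le t$, start from the mean state at time $t-k$ and run one worker with the exact gradient $\nabla f$. The resulting path $\hat x$ is $\mathcal F_{t-k}$-measurable. The difference $x-\hat x$ is driven by $\xi+e+\nabla f(x)-\nabla f(\hat x)$, so Lemma 5 bounds its $L^2$ norm. Conditional expectation is the best $L^2$ predictor, and therefore

$$\|q_t-\mathbb E[q_t\mid\mathcal F_{t-k}]\|_2\le L\|x_t-\hat x_t\|_2\le2hS(k)e^{3\theta k}\Big(\bar\sigma\sqrt k+\sum_{l=1}^k\|e_{t-l}\|_2\Big).$$

The outer inequality extends to $k>t$ because its right side increases with $k$. Lemma 4 gives $S(k)\le\kappa e^{\theta k}$, and fast momenta satisfy $\beta_j^ke^{4\theta k}\le e^{-a_jk/2}$. For fast $j$, Lemma 6 now yields

$$|\langle\!\langle q,n^j\rangle\!\rangle|\le2\theta\bar\sigma\sum_{k\ge1}a_j^2e^{-a_jk/2}\big(\bar\sigma k+k^{3/2}[\![e]\!]\big)\le C\big(\theta\bar\sigma^2+\sqrt\theta\,\bar\sigma[\![e]\!]\big).$$

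Using (7) and $\nu=\kappa\theta\bar\sigma^2$, we obtain

$$|\langle\!\langle q,n\rangle\!\rangle|\le C\big(\nu+\kappa[\![e]\!]^2\big).\tag{9}$$

**Step 3 (from momenta to gradients).** Decompose

$$q_t=\mathrm{EMA}_\phi[p]_t-\mathrm{EMA}_\phi[e]_t+\sum_{k\ge0}\phi(1-\phi)^k\big(q_t-q_{(t-k)_+}\big)+(1-\phi)^{t+1}q_0 .$$

For the first term, use $p_t=v_{t-1}^j+(v_t^j-v_{t-1}^j)/a_j$. Applying $\mathrm{EMA}_\phi$ to the increments of $v^j$ gives $\phi(v_t^j-\mathrm{EMA}_\phi[v^j]_{t-1})$. Hence $[\![\mathrm{EMA}_\phi[p]]\!]\le(1+2\phi/a_j)[\![v^j]\!]$ for every $j$. Since $(a_j+2\phi)^2\le5(a_j^2+\phi^2)$, equations (1) and (7) give

$$\rho\,[\![\mathrm{EMA}_\phi[p]]\!]^2\le5\sum_j\omega_j[\![v^j]\!]^2\le10D+90\nu .$$

The second term has norm at most $[\![e]\!]$.

For the third term, a sum of $k$ consecutive values of $n^j$ combines the noises with coefficients in $[0,1]$ that total at most $k$. Its $L^2$ norm is thus at most $\bar\sigma\sqrt k$, and

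$$[\![q_t-q_{(t-k)_+}]\!]\le h\big(k\sqrt D+2\kappa\bar\sigma\sqrt k\big).$$

The geometric weights have mean at most $1/\phi$, so the third term has squared norm at most $2D/\rho+8\nu/\sqrt\rho$.

Finally, $\|q_0\|^2\le2L\Delta$, so the fourth term has squared norm at most $2\Delta/(\eta T\sqrt\rho)$. Altogether,

$$\mathcal R=[\![q]\!]^2\le\frac C\rho\Big(D+\nu+\frac\Delta{\eta T}\Big)+C[\![e]\!]^2.\tag{10}$$

**Step 4 (Theorem 3).** We have $\langle\!\langle e,y\rangle\!\rangle\le D/4+[\![e]\!]^2$ and $[\![e]\!]^2\le L^2V$. Combining these with (8), (9) and (10) proves Theorem 3. ∎

**Step 5 (inside a round).** Now assume the setting of Theorem 1. Put $\Lambda=\sigma S_Ke^{3\theta K}$ and $e_t^m=\nabla f(x_t^m)-q_t$. Let $t$ lie $k\le K$ steps after the start of a round. If $k=K$, take all values before averaging.

For $i\le k$, continue each worker from its state at time $t-i$ with exact gradients. By Lemma 5, this predicts $x_t^m$ with $L^2$ error at most $2\eta\Lambda\sqrt i$. The mean of the predictions does the same for $x_t$. For $i=k$, all predictions coincide. Therefore

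$$\|x_t^m-x_t\|_2\le4\eta\Lambda\sqrt k,\qquad\|e_t^m\|_2\le4h\Lambda\sqrt k,\qquad\|e_t^m-\mathbb E[e_t^m\mid\mathcal F_{t-i}]\|_2\le4h\Lambda\sqrt i.\tag{11}$$

The third bound also holds for $i>k$, by the second. In particular, $[\![e]\!]^2\le L^2V\le16h^2(K-1)\Lambda^2$. If $h(K-1)\le1$, Theorem 1 now follows from Theorem 3.

**Step 6 (long rounds).** Suppose $h(K-1)>1$. Put $\mu=h\Lambda^2e^{2\theta K}$, so that $\mathcal N^+=\nu+\mu$. We need a better bound on $\langle\!\langle e,y\rangle\!\rangle$.

Let $\Psi_t=\frac1M\sum_mf(x_t^m)-f(x_t)$, and let $u_t+\tilde u_t^m$ be the update direction of worker $m$. Within a round, smoothness gives

$$\frac{\Psi_{t+1}-\Psi_t}\eta\le-\langle e_t,u_t\rangle+h\|u_t\|^2+\frac1M\sum_m\Big(-\langle e_t^m,\tilde u_t^m\rangle+\frac h2\|\tilde u_t^m\|^2\Big).$$

Each round starts with $\Psi=0$. Also $|\Psi_t|\le\frac L{2M}\sum_m\|x_t^m-x_t\|^2$, so after $k$ steps (11) gives $\mathbb E|\Psi_t|\le8\eta h\Lambda^2k$. Summing over rounds, including a final partial round,

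$$\langle\!\langle e,u\rangle\!\rangle\le8\mu+2hD+8\nu+\frac1M\sum_m\Big(|\langle\!\langle e^m,\tilde u^m\rangle\!\rangle|+\frac h2[\![\tilde u^m]\!]^2\Big).\tag{12}$$

At step $k\le K-1$ of a round, with $\xi^m$ the noise of worker $m$,

$$\tilde u_t^m=\sum_{i=0}^kw_i(e_{t-i}^m-e_{t-i})+\sum_{i=0}^kw_i(\xi_{t-i}^m-\xi_{t-i}).$$

The first sum has $L^2$ norm at most $8h\Lambda\sqrt KS_K$. Since $hKS_K\le\theta K(1+\theta K)\le e^{2\theta K}$, it contributes at most $C\mu$ to (12). The second sum has $L^2$ norm at most $2\Lambda$. By (11) and Lemma 6, its expected inner product with $e_t^m$ is at most $8h\Lambda^2$ in absolute value. So it also contributes at most $C\mu$.

Lemma 6, (7) and (11) further give $|\langle\!\langle e,n\rangle\!\rangle|\le8h\Lambda\kappa\bar\sigma\le4(\mu+\nu)$. Thus

$$\langle\!\langle e,y\rangle\!\rangle\le2hD+C(\mu+\nu).$$

Moreover, $\kappa[\![e]\!]^2\le16h\Lambda^2\theta K\le16\mu$. From (8) and (9) we get $(1-3h)D\le\Delta/(\eta T)+C(\mu+\nu)$. Since $\rho\le2\kappa$, we also have $[\![e]\!]^2\le32\mu/\rho$. Substituting both into (10) proves Theorem 1. ∎

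### B.1 Key Lemmas

**Lemma 4.** *The function $S$ is nondecreasing and concave, and*

$$\kappa\min\{1,\theta k\}\le S(k)\le\kappa(1+\theta k).$$

*Moreover, (2) holds, and $1/\phi\le1/\theta\le2/(h\rho)\le32T_0$.*

*Proof.* Each function $1-\beta_j^k$ is nondecreasing and concave in $k$. The bounds on $S$ follow by averaging

$$\frac a{a+\theta}\min\{1,\theta k\}\le\frac{ak}{1+ak}\le1-(1-a)^k\le\min\{1,ak\}\le\frac{a(1+\theta k)}{a+\theta}.$$

The function $H(z)=\sum_j\omega_ja_j/(a_j+z)$ is decreasing, and Jensen's inequality gives $H(\phi)\le\sqrt\rho$. If $\kappa>\sqrt\rho$, then $\kappa=H(\theta)\le H(\phi)\le\sqrt\rho$, a contradiction. So $\kappa^2\le\rho$ and $\theta\le\phi$.

Next, $a^2/(a^2+\phi^2)\le2a/(a+\phi)$ gives $\rho\le2H(\phi)\le2\kappa$. Finally, $\frac12\le S(\tau)\le\sqrt\rho+h\rho\tau$, so $\rho\ge1/16$ or $h\rho\tau\ge1/4$. This proves (2), and the last claim follows from (2). ∎

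**Lemma 5.** *If $0\le d_i\le b+h\sum_{l<i}S(i-l)d_l$ for $0\le i\le k$, then $d_k\le2be^{3\theta k}$.*

*Proof.* Let $d^*=\max_{i\le k}e^{-3\theta i}d_i$. By Lemma 4,

$$d^*\le b+d^*\sum_{l\ge1}\theta(1+\theta l)e^{-3\theta l}\le b+\big(\tfrac13+\tfrac19\big)d^*.\qquad∎$$

**Lemma 6.** *Let $\zeta_i$ be $\mathcal F_{i+1}$-measurable, with $\mathbb E[\zeta_i\mid\mathcal F_i]=0$ and $\|\zeta_i\|_2\le s$. Let $Z$ be $\mathcal F_t$-measurable, and put $\delta_k=\|Z-\mathbb E[Z\mid\mathcal F_{t-k}]\|_2$. For nonincreasing summable weights $c_i\ge0$,*

$$\Big|\mathbb E\Big\langle Z,\sum_{i\ge0}c_i\zeta_{t-i}\Big\rangle\Big|\le s\sum_{k\ge1}(c_k-c_{k+1})\sqrt k\,\delta_k .$$

*If $\delta_k\le b\sqrt k$ for all $k$, the right side is at most $sb\sum_ic_i$.*

*Proof.* The term $i=0$ has zero expectation. Write the rest of the sum as $\sum_{k\ge1}(c_k-c_{k+1})(\zeta_{t-1}+\dots+\zeta_{t-k})$. The $k$-th block is orthogonal to every $\mathcal F_{t-k}$-measurable vector and has $L^2$ norm at most $s\sqrt k$. Cauchy–Schwarz gives the first claim, and summation by parts gives the second. ∎

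## C Proof of the Lower Bound

We keep $\theta,\phi,S_K,w_i$ and $\mathrm{EMA}$ from Appendix B. Other auxiliary letters are reused. Lemmas 7 and 8 are in Section C.1. All runs start at the origin.

For an $L$-smooth function $F$, define its *height*

$$\underline F(x)=F(x)-\frac{\|\nabla F(x)\|^2}{2L}.$$

It satisfies $\underline F\ge\inf F$, and heights add over disjoint groups of coordinates.

**Step 1 (washboard).** Let $A>0$ and $\tau'=\tau+\lceil1/\phi\rceil\le CT_0$. We construct an $L$-smooth function $W$ on $\mathbb R^3$ with $W(0)=0$. For $t\le T$, its noiseless run will satisfy

$$\underline W(x_t)\ge-C_1\eta\rho A^2(t+T_0),\qquad\|\nabla W(x_t)\|^2\ge A^2/3\ \text{ if }t\ge\tau',\tag{13}$$

where $C_1$ is universal.

*The path.* Write $x_t=(s_t,z_t)\in\mathbb R\times\mathbb R^2$. Feed the algorithm the gradients $(-\epsilon,\gamma_t)$, where

$$\epsilon=12A\sqrt\rho,\qquad\gamma_t=A\Big(\sin\big(\phi(t-\tau)_+\big),\ \sin\big(\phi(t-\tau')_+\big)\Big).$$

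For $t\ge\tau'$, the two phases differ by an angle in $[1,\frac54]$. Hence $\|\gamma_t\|^2\ge A^2(1-\cos1)\ge A^2/3$.

Consider a scalar sequence that vanishes until some time and is afterwards a sinusoid of frequency $\phi$ and amplitude one. Summing a geometric series bounds its $\mathrm{EMA}_{a_j}$ by $2a_j/|e^{\mathrm i\phi}-\beta_j|$. Also

$$|e^{\mathrm i\phi}-\beta_j|^2\ge\max\{a_j^2,\sin^2\phi\}\ge(a_j^2+\phi^2)/3 .$$

The components of $\gamma$ and of its increments are such sequences, with amplitudes $A$ and at most $A\phi$. Put $v^j=\mathrm{EMA}_{a_j}[\gamma]$ and $\rho_j=a_j^2/(a_j^2+\phi^2)$, so that $\sum_j\omega_j\rho_j=\rho$. Then

$$\|v_t^j\|^2\le24A^2\rho_j,\qquad\|v_t^j-v_{t-1}^j\|^2\le24A^2\phi^2\rho_j.\tag{14}$$

In particular, $v_t=\sum_j\omega_jv_t^j$ has norm at most $5A\sqrt\rho$, and $z_{t+1}-z_t=-\eta v_t$.

The increment $s_{t+1}-s_t=\eta\epsilon S(t+1)$ is positive. It is at least $6\eta A\sqrt\rho$ for $t\ge\tau$, and before that time neither $z$ nor $\gamma$ changes. So for all $t$,

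$$\|z_{t+1}-z_t\|\le s_{t+1}-s_t,\qquad\|\gamma_{t+1}-\gamma_t\|\le\tfrac L4(s_{t+1}-s_t).\tag{15}$$

*The function.* Assign to $x_t$ the value

$$W_t=-\epsilon s_t+\tfrac12\sum_{i<t}\langle\gamma_i+\gamma_{i+1},\,z_{i+1}-z_i\rangle .$$

Let $t<t'$ and $d=s_{t'}-s_t$. By (15), each $\gamma_i$ with $t\le i\le t'$ lies within $Ld/8$ of $(\gamma_t+\gamma_{t'})/2$. The left side of the condition in Lemma 7 is therefore at most $Ld^2/8+Ld^2/64\le\frac L4\|x_{t'}-x_t\|^2$. So an $L$-smooth $W$ with these values and gradients exists.

*The height.* We have

$$-W_t=\epsilon s_t+\frac\eta2\sum_{i<t}\langle\gamma_{i+1}-\gamma_i,v_i\rangle+\eta\sum_j\omega_j\sum_{i<t}\langle\gamma_i,v_i^j\rangle .$$

Since $\phi\sqrt\rho\le\rho$, the first two terms are at most $C\eta\rho A^2t$. Apply (6) and (14) to the third, using $\|\gamma_i-v_i^j\|\le3A$. Its non-telescoping parts total at most $C\eta\rho A^2t$. Its telescoping part is at most

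$$12\eta A^2\sum_j\frac{\omega_j\rho_j}{a_j}\le\frac{12\eta A^2}\phi\sum_j\omega_j\sqrt{\rho_j}\le\frac{12A^2}L .$$

Finally, $\|\nabla W(x_t)\|^2\le CA^2$, and Lemma 4 gives $1/L\le16\eta\rho T_0$. This proves (13).

**Step 2 (noise lift).** Assume $\sigma>0$ in Steps 2 and 3. A *lift of power $P$* is an $L$-smooth function $F$ with $F(0)=0$, together with centered noise of variance at most $\sigma^2$ whose law depends only on time. We require that, with probability at least $1/2$,

$$\underline F(x)\ge Pt-C\eta T_0\mathcal N^+\qquad\text{for all }t<T\text{ and }x\in\{x_t,x_t^1,\dots,x_t^M\}.\tag{16}$$

Let $\chi$ be the even function with $\chi(0)=0$ and $\chi'(y)=\max\{0,\min\{y,2-y\}\}$ for $y\ge0$. It equals $y^2/2$ on $[0,1]$ and equals $1$ on $[2,\infty)$.

Suppose $\theta K\le1$. In dimension $(MT)^2$, let

$$F(Y)=L\ell^2\sum_i\chi(Y_i/\ell),\qquad\ell=\frac{\eta\kappa\sigma}{4M}.$$

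Each noise vector is $\sigma$ times a uniformly random signed basis vector. With probability at least $1/2$, all $MT$ draws use different coordinates. We work on this event.

Put $J=\lceil1/\theta\rceil\ge K$, and consider a coordinate drawn at step $t$. It is zero up to time $t$. From time $t+J$ on, all workers agree on it, because it has been averaged and receives no further noise. The mean partial derivatives at times $t+1,\dots,t+J-1$ have total magnitude at most $L\ell/\theta=\sigma/(4M)$.

By induction on $k\ge J$, the magnitude of this coordinate at time $t+k$ is at least

$$\eta S(k)\Big(\frac\sigma M-\frac\sigma{4M}\Big)\ge3\ell,$$

and its partial derivative vanishes. Here we used that $S$ is nondecreasing and $S(k)\ge\kappa$.

Each such coordinate contributes $L\ell^2$ to the height, and all other coordinates contribute at least zero. The height at time $t$ is thus at least $ML\ell^2(t-J)$. Since $J\le CT_0$, we have a lift of power

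$$P_1=\frac{\eta h\kappa^2\sigma^2}{16M}.$$

**Step 3a (drift lift: one potential per round).** Let $M,K\ge2$, and round $T$ up to a multiple $T'$ of $K$. Use a scalar coordinate $r$ and, for each step, a block of $M^2T'$ coordinates. The noise at step $t$ is $\sigma$ times a uniformly random signed basis vector of block $t$. Call an outcome *good* if the workers draw different coordinates at every step. This has probability at least $1/2$. Set

$$\lambda=\frac L{50},\quad\ell^2=\frac{\eta^2\sigma^2KS_K^2\,e^{\theta K/600}}{3072},\quad b=\frac1{1+hKS_K},\quad\Pi=\lambda\ell b,\quad\alpha=\frac\Pi{24},\quad\alpha'=\frac\alpha{1+hK}.$$

Let $Y^n$ collect the blocks of round $n=0,1,\dots$. We first study an auxiliary run whose objective in round $n$ is $\alpha r+\Xi_n$, where

$$\Xi_n=-\lambda\ell^2\,\chi\big(\|Y^n\|/\ell\big)\Big(2+b_n\sin\frac{r-r_{nK}}\ell\Big).$$

Here $r_{nK}$ is the value of $r$ at the start of the round, and $b_n\in[0,b]$ is chosen in Step 3c. Differentiation shows that $\Xi_n$ is $4\lambda$-smooth and that

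$$|\Xi_n|\le\lambda\min\{\tfrac32\|Y^n\|^2,\,3\ell^2\},\qquad\|\nabla\Xi_n\|\le4\lambda\min\{\|Y^n\|,\ell\}.\tag{17}$$

At the start of round $n$, the vector $Y^n$ and its momenta vanish. The gradient in $Y^n$ is radial. During the round, each block of $Y^n$ at a worker is therefore a scalar multiple of the noise that this worker drew in that block, and the same holds for the momenta. By induction, these scalars and $r_t$ are deterministic and identical for all workers. After the round, the blocks receive no further gradient.

On good outcomes, this has two consequences:

- During its own round, a block has at most one nonzero entry at each worker.
- In later rounds, and in every mean iterate, a block is zero or has exactly $M$ nonzero entries, all of equal magnitude.

**Step 3b (the workers spread).** Let $R_k$ be the value of $\|Y^n\|$ at a worker after $k$ steps of the round. We claim that, for any choice of $b_n$,

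$$R_k\ge\ell\qquad\text{for }k_0:=\lceil K/2\rceil\le k\le K-1.\tag{18}$$

At local step $l$, the gradient in $Y^n$ is $-\lambda_lY^n$ for some $\lambda_l\ge0$, and $\lambda_l\ge\lambda$ if $R_l\le\ell$. Let $y_{k,i}$ be the displacement after $k$ steps in the direction opposite to the noise of local step $i$. It vanishes for $k\le i$. For $k>i$,

$$y_{k,i}=\eta\sigma S(k-i)+\eta\sum_{l<k}S(k-l)\lambda_l\,y_{l,i}.$$

Thus $y_{k,i}$ is nonnegative and nondecreasing in $k$, and $R_k$ is nondecreasing. For $k_1=\lceil K/4\rceil$, concavity of $S$ gives

$$R_{k_1}^2\ge\eta^2\sigma^2\sum_{l=1}^{k_1}S(l)^2\ge\eta^2\sigma^2KS_K^2/192 .$$

Suppose $R_{k_0}<\ell$, and put $J=\lceil200/\theta\rceil\le201/\theta$. Whenever $k+J\le k_0$, the recursion gives

$$R_{k+J}\ge\eta\lambda R_k\sum_{l=1}^JS(l)\ge\frac h{50}\cdot\frac{J\kappa}2\,R_k\ge2R_k .$$

Between $k_1$ and $k_0$ there are at least $\theta K/804-2$ such doublings. Since $4^{1/804}\ge e^{1/600}$, we obtain $R_{k_0}\ge\ell$, a contradiction. This proves (18).

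**Step 3c (the shared coordinate climbs).** Let $\pi_t=-\partial_r\Xi_n$ at the workers, and put $\delta_t=\pi_t-\alpha-\alpha'$. Then $|\delta_t|\le2\Pi$, and

$$r_{t+1}-r_t=\eta\alpha'S(t+1)+\eta\sum_{i\ge0}w_i\delta_{t-i}.\tag{19}$$

We choose the numbers $b_n$ inductively so that $\delta$ sums to zero over every round.

Suppose this holds before round $n$. For any $b_n\in[0,b]$, a sum of $k$ consecutive values of $\delta$ ending in round $n$ has magnitude at most $2\Pi\min\{k,2K\}$. Summation by parts bounds the magnitude of $\sum_iw_i\delta_{t-i}$ by $2\Pi S(2K)\le4\Pi S_K$. Hence, throughout the round,

$$|r_t-r_{nK}|\le\eta K\alpha'+4\eta\Pi KS_K\le\ell .$$

The cosine in $\pi_t=\lambda\ell b_n\,\chi(R_k/\ell)\cos((r_t-r_{nK})/\ell)$ is therefore at least $1/2$. By (18), the factor $\chi(R_k/\ell)$ is at least $1/2$ on at least $K/3$ steps.

So the average of $\pi$ over the round is at least $\Pi/12\ge\alpha+\alpha'$ when $b_n=b$, and it is zero when $b_n=0$. By continuity, some $b_n$ makes it exactly $\alpha+\alpha'$. This completes the induction.

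Every initial partial sum of $\delta$ now has magnitude at most $2\Pi K$. Summing (19) gives

$$r_t\ge\tfrac12\eta\alpha'(t-\tau)-2\eta\Pi K.\tag{20}$$

**Step 3d (a single objective).** Collect the worker iterates and mean iterates at times $t<T'$ over all good outcomes. This is a finite set. Give a worker iterate of round $n$ the value and gradient of $\alpha r+\Xi_n$. Give a mean iterate the value and gradient of $\alpha r$.

We check the condition of Lemma 7, from which the linear part cancels. Two mean iterates satisfy it trivially. Two worker iterates of the same round satisfy it because $\Xi_n$ is $L$-smooth.

In the remaining cases, $X$ is a worker iterate of round $n$, and $X'$ is either a mean iterate or a worker iterate of a round $n'>n$. Put $d=\|X-X'\|$. A vector with one nonzero entry makes an angle of at least $45^\circ$ with any vector having $M\ge2$ nonzero entries of equal magnitude. Applying this to each block gives $\|Y^n(X)\|\le\sqrt2\,d$. If $X'$ is a worker iterate of round $n'$, then $Y^{n'}(X)=0$, so also $\|Y^{n'}(X')\|\le d$.

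By (17), the magnitudes of the two nonlinear values total at most $4.5\lambda d^2$, and the norms of their gradients total at most $10\lambda d$. The left side of the condition is at most

$$4.5\lambda d^2+5\lambda d^2+25\lambda^2d^2/L=Ld^2/5 .$$

So one $L$-smooth function $F$ fits all the data. On good outcomes, the run on $F$ equals the auxiliary run.

**Step 3e (the power).** Put

$$P_*=\frac{hL\ell^2}{1+hK}\asymp\eta h\sigma^2\min\{1,h(K-1)\}\,S_K^2\,e^{\theta K/600},\qquad P_2=\tfrac12\eta\alpha\alpha'\asymp b^2P_* .$$

Note that $P_2\le P_*\le\eta\mathcal N^+$. By (17) and (20), the height at time $t$ is at least

$$\alpha r_t-CL\ell^2\ge P_2t-P_2\tau-2\eta\alpha\Pi K-CL\ell^2 .$$

Each subtracted term is at most $CT_0P_*$. This is clear for the first. For the third, $L\ell^2=(1/h+K)P_*$. For the second, $\eta\alpha\Pi K\asymp b^2K(1+hK)P_*$, and concavity gives $bhK^2\le K/S_K\le2\max\{K,\tau\}$. Thus $F$ is a lift of power $P_2$.

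Lemma 4 gives $1/b\le(1+\theta K)^2$, so $b^2\ge c\,e^{-\theta K/1200}$. Hence

$$P_2\ge c\,\eta h\sigma^2\min\{1,h(K-1)\}\,S_K^2\,e^{\theta K/1200}.$$

**Step 4 (final).** Choose the lift as follows.

- If $K=1$, use Step 2.
- If $K\ge2$ and $\theta K\le1$, use the lift of larger power.
- If $\theta K>1$, use Step 3. In this case $h(K-1)\ge3/4$ and $S_K\ge\kappa$, so $P_2\ge cP_1$.

In every case, the power $P$ satisfies $c\eta\mathcal N^-\le P\le\eta\mathcal N^+$. If $\sigma=0$, omit the lift and put $P=0$.

Choose $A$ by $C_1\eta\rho A^2=P+\Delta/(4T)$, and place $W$ and the lift on disjoint coordinates. The first washboard coordinate is noiseless and strictly increasing. We can therefore make the noise law depend on position alone: use the law of step $t$ where that coordinate equals $s_t$, and no noise elsewhere.

By (3), (13) and (16), with probability at least $1/2$, every worker iterate and mean iterate before time $T$ has height at least

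$$Pt-C\eta T_0\mathcal N^+-\Big(P+\frac\Delta{4T}\Big)(t+T_0)\ge-\frac\Delta2-(C+1)\eta T_0\mathcal N^+\ge-\Delta .$$

Apply Lemma 8 with floor $-\Delta$. The resulting function $f$ satisfies $f(0)=0$ and Assumption 1. On the event above, it produces the same run and has the same gradients at the mean iterates. Since $\tau'\le T/2$, (13) gives

$$\|\nabla f(x_t)\|^2\ge\frac{A^2}3\ge\frac c\rho\Big(\frac\Delta{\eta T}+\mathcal N^-\Big)\qquad\text{for }T/2\le t<T .$$

To cover the early iterates, add one more noiseless coordinate before applying Lemma 8. Its objective $U$ has $U(0)=0$. Its derivative equals $-A$ up to the point $\eta A\tau'$, then rises with slope $L$ to zero, and stays zero. This coordinate moves by at most $\eta A$ per step, so its gradient has magnitude $A$ for $t\le\tau'$. Moreover, $\underline U\ge\inf U\ge-C\eta A^2T_0$.

The extra cost in height is thus at most $C(P+\Delta/(4T))\,T_0/\rho$. If (3) holds with $T_0/\rho$ in place of $T_0$ and a large enough constant, the total height remains at least $-\Delta$. This proves Theorem 2. ∎

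### C.1 Key Lemmas

**Lemma 7 (Smooth interpolation [17]).** *Consider finitely many triples $(x,g,F)$, each consisting of a point, a gradient and a value. They are fitted by a function with $L$-Lipschitz gradient if and only if every two of them satisfy*

$$\Big|F'-F-\tfrac12\langle g+g',x'-x\rangle\Big|+\frac{\|g'-g\|^2}{4L}\le\frac L4\|x'-x\|^2 .$$

The next lemma is a variant of Lemma 1 in [3].

**Lemma 8 (Flooring).** *Let $F$ be $L$-smooth and let $b\in\mathbb R$. There is an $L$-smooth function $f\ge b$ that has the same value and gradient as $F$ wherever $\underline F\ge b$.*

*Proof.* Let $Q=\frac L2\|\cdot\|^2$. The functions $Q-F$ and $Q-b$ are convex and $2L$-smooth, so their conjugates are $1/(2L)$-strongly convex. The maximum $\Gamma$ of the two conjugates is proper, closed and $1/(2L)$-strongly convex. Hence $\Gamma^*$ is convex and $2L$-smooth, and it lies below both $Q-F$ and $Q-b$. Thus $f=Q-\Gamma^*$ is $L$-smooth, and $f\ge\max\{F,b\}$.

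The tangent plane of $Q-F$ at $x$ is

$$y\mapsto Q(y)-\Big[F(x)+\langle\nabla F(x),y-x\rangle+\tfrac L2\|y-x\|^2\Big].$$

The minimum of the bracket is $\underline F(x)$. If $\underline F(x)\ge b$, this plane lies below both $Q-F$ and $Q-b$, and hence below $\Gamma^*$. It follows that $f(x)=F(x)$. The gradients agree because $x$ minimizes $f-F$. ∎

## D Derivations for Quasi-hyperbolic Momentum

### D.1 The Three Numbers

Since $\omega\ge1/2$ and $h\le1/4$, equation (1) gives

$$\kappa\asymp\omega_0+\min\Big\{1,\frac a{h\kappa}\Big\},\qquad\rho\asymp\omega_0+\min\Big\{1,\frac{a^2}{h^2\rho}\Big\}.$$

Suppose $z\le1$ satisfies $z\asymp\omega_0+\min\{1,b^2/z\}$. Then $z\gtrsim\omega_0$ and $z\gtrsim\min\{1,b\}$. Also $z\lesssim\omega_0+b^2/z$, which forces $z\lesssim\omega_0+b$. So $z\asymp\min\{1,\omega_0+b\}$. Taking $b=\sqrt{a/h}$ and $b=a/h$ gives the first two parts of (5). The third follows from $S(K)=\omega_0+\omega(1-\beta^K)$.

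### D.2 The Smallest Gap

Let $1\le hK\le1/(2\omega_0)$, so that $\mathcal G\asymp M(S(K)/\kappa)^2$. If $aK\ge1$, then $S(K)\asymp1$ and $\mathcal G\gtrsim M\ge M\omega_0hK$. If $aK<1$, then (5) gives

$$\frac{S(K)^2}{\kappa^2}\gtrsim\frac{\omega_0^2+\omega_0aK}{\omega_0^2+a/h}\ge\omega_0hK .$$

The exponential factor in Theorem 2 is at least one, so this lower bound on the gap also applies when $hKS(K)>1$.

At $a=\omega_0/K$, we have $\omega_0\le S(K)\le2\omega_0$ and $\kappa^2\asymp\omega_0/(hK)$. Thus $hKS(K)\le1$, formula (4) applies, and $\mathcal G\asymp M\omega_0hK$.
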